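\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\Da}{\overset{\alpha}{D}}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\eA}{\overset{e}{A}{}}
\newcommand{\mA}{\overset{m}{A}{}}
\newcommand{\eF}{\overset{e}{F}}
\newcommand{\eR}{\overset{e}{R}{}_{ij}{}^{ij}}
\newcommand{\hu}{\hat u}
\newcommand{\hth}{\hat\theta}

\title{A short proof of the asymptotic expansion of the $\alpha$-divergence
risk of the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena expanded the $\alpha$-divergence risk of the maximum likelihood
estimator to order $n^{-2}$ for a general parametric model, and wrote the
coefficients in the language of information geometry. We give a short,
self-contained proof, valid in every dimension and for every real $\alpha$.
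It uses coordinates in which the second and third derivatives of the
log-likelihood are uncorrelated with the score. There the loss reduces to
eight terms, whose expectations can be read off directly.
\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 60F99

\section{Introduction}

How far is a density fitted by maximum likelihood from the true one? If the
distance is an $\alpha$-divergence, the answer does not depend on the
parametrization, and to first order its mean is $p/(2n)$ for a regular model
with $p$ parameters and $n$ observations. Models of equal dimension are
therefore told apart only by the $n^{-2}$ term. Sheena
\cite[Theorem 1]{Sheena} determined this term and expressed it through the
skewness tensor, the curvature and the second fundamental forms of the model.

The proof in \cite{Sheena} works in arbitrary coordinates. It expands the
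maximum likelihood estimator (m.l.e.) to third order, computes the arrays of
its second, third and fourth moments, contracts them with the derivatives of
the divergence, and reassembles the resulting Christoffel symbols into
invariants. Three observations let us avoid nearly all of this.
\begin{enumerate}
\item Projecting the log-likelihood ratio on the scores gives coordinates in
which the terms that would eventually cancel are absent from the start.
\item One power series gives the expansion of the loss for every $\alpha$.
Its case $\alpha=1$ is also the nonrandom part of the likelihood equation.
\item Only one scalar has to be averaged. For this it suffices to solve the
likelihood equation to second order and to take its inner product with the
score.
\end{enumerate}

Before \cite{Sheena}, Komaki \cite{Komaki} and Corcuera and Giummol\`e
\cite{CG} had expanded the risk of predictive distributions in curved
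exponential families. Sheena later applied the theorem to regression
\cite{Sheena2} and treated Kullback--Leibler loss under misspecification
\cite{Sheena3}, again through the moments of the m.l.e. Amir and Ghosh
\cite{AG} use Riemannian normal coordinates for the covariance of efficient
estimators, under hypotheses that make the bias and a cross term negligible;
such terms contribute to the risk considered here. We know of no proof of the
general theorem besides the original one.

Our tools are classical. The closest precedent is McCullagh and Cox \cite{MC}
(see also \cite{McCullagh}), who obtained invariant expressions for the
Bartlett adjustment from log-likelihood derivatives made uncorrelated with
the score. Lemma \ref{lem:chart} is a coordinate form of that device.
Splitting the squared error of an estimator around the score is standard in
the theory of second-order efficiency \cite{Efron,Amari}, and the curvature
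identity in Lemma \ref{lem:geom} is a contracted Gauss equation. What is new
is their combination into a short proof. No theorem of these works is assumed.

The setting is that of \cite{Sheena}. Let
$\mathcal P=\{f(x;\vartheta)\mid\vartheta\in\Theta\}$, with
$\Theta\subset\mathbb R^p$ open, be an identifiable family of positive
densities with nonsingular Fisher information. We fix the true value
$\theta$, write $E$ for expectation under it, and put
\[
r(x;\vartheta)=\log\frac{f(x;\vartheta)}{f(x;\theta)},\qquad
\beta=\frac{1-\alpha}{2}
\]
($\beta$ is called $\alpha'$ in \cite{Sheena}). The $\alpha$-divergence is
\[
\Da[\vartheta:\theta]=\frac{1-E[e^{\beta r}]}{\beta(1-\beta)}
\qquad(\alpha\ne\pm1),
\]
and it is $-E[r]$ for $\alpha=1$ and $E[re^r]$ for $\alpha=-1$. The m.l.e.\
$\hth\in\Theta$ maximizes $L(\vartheta)=n^{-1}\sum_{t=1}^n r(X_t;\vartheta)$,
where the $X_t$ are independent with density $f(x;\theta)$. Its risk is
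$\ED=E\bigl[\Da[\hth:\theta]\bigr]$.

Section \ref{sec:main} derives the expansion and ends with Theorem
\ref{thm}. Section \ref{sec:ex} contains examples, which the proof does not
use. Appendix 1 defines the geometric quantities and evaluates them in our
coordinates. Appendix 2 checks that the change of coordinates preserves the
remainder estimates.

It remains to fix notation and conditions. We write $l_i,l_{ij},\dots$ for
the partial derivatives of $\log f$ with respect to the parameter, taken at
the true value unless stated otherwise. Repeated indices are summed from $1$
to $p$. A bar denotes a \emph{centered} sample mean,
$\bar h=n^{-1}\sum_t h(X_t)-E[h]$. If $L_4$ is the quartic Taylor polynomial
of $L$ at $\theta$ and $\Delta=\hth-\theta$, the likelihood equation reads
\begin{equation}\label{eq:lik0}
0=\partial_iL(\hth)=\partial_iL_4(\hth)
+\rho_{ijkms}\Delta^j\Delta^k\Delta^m\Delta^s,
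\end{equation}
where $4!\,\rho_{ijkms}$ is a fifth derivative of $L$ at an intermediate
point. The conditions of \cite{Sheena} are the following; there the variables
in C.2 appear after a fixed invertible linear transformation.
\begin{description}
\item[C.1] The density is five times differentiable in the parameter,
derivatives may be taken under the integral sign, and the expectations that
occur are finite.
\item[C.2] The variables $\sqrt n\,\Delta^i$, $\sqrt n\,\bar l_i$,
$\sqrt n\,\bar l_{ij}$, $\sqrt n\,\bar l_{ijk}$, $\sqrt n\,\bar l_{ijkm}$ and
$\rho_{ijkms}$ have moments of a sufficiently high order bounded in $n$.
\end{description}

One convention of \cite{Sheena} should be made explicit. Equation (3) there
places the Taylor remainder $O(|\hth-\theta|^5)$ of the divergence under the
expectation, so this estimate is used on all of $\Theta$. That amounts to
\begin{equation}\label{eq:growth}
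\Da[\vartheta:\theta]\le C\,(1+|\vartheta-\theta|^5),\qquad\vartheta\in\Theta,
\end{equation}
which is automatic for $|\alpha|<1$ because the divergence is then bounded.
We derive the expansion from C.1 and C.2 alone and keep the contribution of
distant estimates as a separate term. Under \eqref{eq:growth} that term is
negligible, and the result is Sheena's formula. Example 3 shows that some
convention of this kind is indispensable.

\section{Asymptotic Expansion of the Risk}\label{sec:main}

We begin by choosing coordinates.

\begin{lemma}\label{lem:chart}
There are smooth coordinates $u$ near $\theta$, with $u(\theta)=0$, in which
\begin{equation}\label{eq:orth}
E[l_il_j]=\delta_{ij},\qquad E[l_il_{jk}]=0,\qquad E[l_il_{jkm}]=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_p$ be a basis of the span of the scores with
$E[e_ie_j]=\delta_{ij}$, and let $r_3$ be the cubic Taylor polynomial of $r$
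at $\theta$. Define
\[
u_i(\vartheta)=E[e_i\,r_3(\,\cdot\,;\vartheta)].
\]
This polynomial map has an invertible Jacobian at $\theta$, so it is a chart.
As functions of $u$, $r$ and $r_3$ have the same derivatives at $0$ up to
order three. Differentiating $u_i=E[e_ir_3]$ with respect to $u$ thus gives
$E[e_il_j]=\delta_{ij}$ and $E[e_il_{jk}]=E[e_il_{jkm}]=0$. The span of the
scores does not depend on the chart, so the first relation says $l_j=e_j$.
\end{proof}

From now on derivatives refer to $u$. Put
\[
a_{ij}=l_{ij}+\delta_{ij},\qquad T_{ijk}=E[l_il_jl_k].
\]
Differentiating $E[e^r]=1$ gives $E[l_i]=0$ and $E[l_{ij}+l_il_j]=0$, whence
$E[a_{ij}]=E[a_{ij}l_k]=0$. The answer will involve $\nu=p^2+2p$ and the
numbers
\begin{equation}\label{eq:scalars}
\begin{aligned}
\tau_1&=T_{ijk}T_{ijk}, &\quad \gamma_1&=E[a_{ij}a_{ij}], &\quad
\eta_1&=E[a_{ij}l_il_j], &\quad \kappa&=E[l_il_il_jl_j],\\
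\tau_2&=T_{iik}T_{jjk}, & \gamma_2&=E[a_{ii}a_{jj}], &
\eta_2&=E[a_{ii}l_jl_j].
\end{aligned}
\end{equation}
We treat symmetric arrays as multilinear forms. For instance, $T(u,u,\cdot)$
is the vector with components $T_{ijk}u_ju_k$.

\paragraph{The divergence.}
Since $E[e^r]=1$, we have $\Da=E[\varphi_\beta(r)]$, where
\[
\varphi_\beta(t)=\frac{\beta(e^t-1)-(e^{\beta t}-1)}{\beta(1-\beta)}
=\frac{t^2}{2}+(1+\beta)\frac{t^3}{6}+(1+\beta+\beta^2)\frac{t^4}{24}+\cdots.
\]
This includes $\alpha=\pm1$, with the limits $\varphi_0(t)=e^t-1-t$ and
$\varphi_1(t)=te^t-e^t+1$. Write $r=s+b/2+c/6+\cdots$ with $s=l_iu_i$,
$b=l_{ij}u_iu_j$ and $c=l_{ijk}u_iu_ju_k$. Up to degree four in $u$,
\[
r^2=s^2+sb+\tfrac13sc+\tfrac14b^2,\qquad r^3=s^3+\tfrac32s^2b,\qquad r^4=s^4.
\]
By \eqref{eq:orth}, $E[s^2]=|u|^2$ and $E[sb]=E[sc]=0$. By C.1 the Taylor
coefficients can be computed under the expectation. So the divergence, as a
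function of $u$ near $0$, is
\begin{equation}\label{eq:div}
\begin{aligned}
D(u)&=\tfrac12|u|^2+\tfrac{1+\beta}{6}\,T(u,u,u)+Q_\beta(u)+O(|u|^5),\\
24\,Q_\beta(u)&=3E[b^2]+6(1+\beta)E[s^2b]+(1+\beta+\beta^2)E[s^4].
\end{aligned}
\end{equation}

\paragraph{The likelihood equation.}
Take $\delta>0$ so small that the chart and \eqref{eq:div} are valid on a
neighborhood of the ball $|\vartheta-\theta|\le\delta$. Set $\hu=u(\hth)$ if
$\hth$ lies in this ball, and $\hu=0$ otherwise. Then
\begin{equation}\label{eq:split}
\ED=E[D(\hu)]+\varepsilon_n,\qquad
\varepsilon_n=E\Bigl[\Da[\hth:\theta]\,1_{\{|\hth-\theta|>\delta\}}\Bigr].
\end{equation}

Let $\xi$ be $1$ plus the sum of the absolute values of the variables in C.2.
We write $Y=O_k$ if $|Y|\le Cn^{-k/2}\xi^N$ for nonrandom $C,N$ independent
of $n$. Clearly $O_jO_k=O_{j+k}$. The exponents $N$ that arise below are
absolute constants, so C.2 gives $E[O_5]=O(n^{-5/2})$.

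Let $\Lambda$ be the quartic Taylor polynomial of $L$ in the coordinates $u$.
Condition C.2 and equation \eqref{eq:lik0} carry over to these coordinates by
the chain rule (the details are in Appendix 2):
\begin{equation}\label{eq:transfer}
\hu,\ \bar l_i,\ \bar l_{ij},\ \bar l_{ijk},\ \bar l_{ijkm}=O_1,\qquad
\nabla\Lambda(\hu)=O_4.
\end{equation}
The polynomial $E[\Lambda]$ collects the Taylor coefficients of $E[r]$, and
$-E[r]$ is the divergence with $\beta=0$. Hence \eqref{eq:div} gives
\[
E[\Lambda(u)]=-\tfrac12|u|^2-\tfrac16T(u,u,u)-Q_0(u).
\]
The derivatives of $\Lambda-E[\Lambda]$ at $0$ are
\[
z=(\bar l_i),\qquad H=(\bar l_{ij})=(\bar a_{ij}),\qquad B=(\bar l_{ijk}),
\]
and $(\bar l_{ijkm})$, which contributes only $O_4$ to $\nabla\Lambda(\hu)$.
So \eqref{eq:transfer} yields
\begin{equation}\label{eq:lik}
\hu-z=H\hu-\tfrac12T(\hu,\hu,\cdot)+\tfrac12B(\hu,\hu,\cdot)
-\nabla Q_0(\hu)+O_4.
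\end{equation}
In particular $\hu=z+O_2$, and one substitution gives
\begin{equation}\label{eq:second}
\hu=z+v-w+O_3,\qquad v=Hz=O_2,\qquad w=\tfrac12T(z,z,\cdot)=O_2.
\end{equation}

\paragraph{The loss.}
We use $\frac12|\hu|^2=\frac12|z|^2+z\cdot(\hu-z)+\frac12|\hu-z|^2$. For the
middle term, take the inner product of \eqref{eq:lik} with $z$, and insert
\eqref{eq:second} on the right. With Euler's identity
$z\cdot\nabla Q_0(z)=4Q_0(z)$, this gives
\[
z\cdot(\hu-z)=z\cdot(v-w)+(v-2w)\cdot(v-w)+\tfrac12B(z,z,z)-4Q_0(z)+O_5.
\]
The other terms need only \eqref{eq:second}:
\begin{gather*}
\tfrac12|\hu-z|^2=\tfrac12|v-w|^2+O_5,\qquad Q_\beta(\hu)=Q_\beta(z)+O_5,\\
\tfrac16T(\hu,\hu,\hu)=\tfrac13\,z\cdot w+w\cdot(v-w)+O_5.
\end{gather*}
Adding them as in \eqref{eq:div}, we obtain
\begin{equation}\label{eq:loss}
\begin{split}
D(\hu)={}&\tfrac12|z|^2+z\cdot v+\tfrac{\beta-2}{3}\,z\cdot w
+\tfrac32|v|^2+\bigl(\tfrac32-\beta\bigr)|w|^2+(Q_\beta-4Q_0)(z)\\
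&+(\beta-3)\,v\cdot w+\tfrac12B(z,z,z)+O_5.
\end{split}
\end{equation}

\paragraph{The expectation.}
We have $E[|z|^2]=p/n$. For functions $h_1,\dots,h_4$ of mean zero,
independence of the observations gives
\begin{align*}
n^2E[\bar h_1\bar h_2\bar h_3]&=E[h_1h_2h_3],\\
n^2E[\bar h_1\bar h_2\bar h_3\bar h_4]&=E[h_1h_2]E[h_3h_4]+E[h_1h_3]E[h_2h_4]\\
&\qquad+E[h_1h_4]E[h_2h_3]+O(n^{-1}).
\end{align*}
Each monomial of $v\cdot w$ or $B(z,z,z)$ consists of three components of $z$
and one factor which, by \eqref{eq:orth}, is uncorrelated with $z$. All three
pairings vanish, so the second line of \eqref{eq:loss} has expectation
$O(n^{-5/2})$. For the first line, the same rules give, up to $O(n^{-1})$,
\begin{align*}
n^2E[z\cdot v]&=\eta_1, & n^2E[z\cdot w]&=\tfrac12\tau_1,\\
n^2E[|v|^2]&=\gamma_1, & n^2E[|w|^2]&=\tfrac14(2\tau_1+\tau_2).
\end{align*}
They also give
$n^2E[z_iz_jz_kz_m]=\delta_{ij}\delta_{km}+\delta_{ik}\delta_{jm}
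+\delta_{im}\delta_{jk}+O(n^{-1})$. Thus, when the quartic forms $E[b^2]$,
$E[s^2b]$, $E[s^4]$ are evaluated at $u=z$ and averaged, their $n^{-2}$
coefficients are, respectively,
\[
E[2l_{ij}l_{ij}+l_{ii}l_{jj}]=2\gamma_1+\gamma_2+\nu,\quad
E[2l_{ij}l_il_j+l_{ii}l_jl_j]=2\eta_1+\eta_2-\nu,\quad 3\kappa.
\]
Their weights in $24(Q_\beta-4Q_0)$ are $-9$, $6(\beta-3)$ and
$\beta^2+\beta-3$. Therefore
\begin{equation}\label{eq:local}
E[D(\hu)]=\frac{p}{2n}+\frac{K}{24n^2}+O(n^{-5/2}),
\end{equation}
where
\begin{align}
K={}&24\eta_1+4(\beta-2)\tau_1+36\gamma_1+(9-6\beta)(2\tau_1+\tau_2)\notag\\
&-9(2\gamma_1+\gamma_2+\nu)+6(\beta-3)(2\eta_1+\eta_2-\nu)
+3(\beta^2+\beta-3)\kappa\notag\\[3pt]
={}&3\kappa\beta^2+(3\kappa-6\nu+12\eta_1+6\eta_2-8\tau_1-6\tau_2)\beta\notag\\
&+9(\nu-\kappa)+18\gamma_1-9\gamma_2-12\eta_1-18\eta_2+10\tau_1+9\tau_2.
\label{eq:K}
\end{align}

This is the required expansion. To put it in Sheena's form, let $\eA$ and
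$\mA$ be the second fundamental forms for the $e$- and $m$-connections, $\eR$
the contracted $e$-curvature, and $\eF$ the trace of the $e$-covariant
derivative of $T^i_{ik}$. Their definitions are recalled in Appendix 1.

\begin{theo}[Sheena \cite{Sheena}]\label{thm}
Assume C.1 and C.2. For every real $\alpha$,
\begin{equation}\label{eq:main}
\ED=\frac{p}{2n}+\frac{K}{24n^2}+\varepsilon_n+O(n^{-5/2}),
\end{equation}
where $\varepsilon_n$ is the tail term in \eqref{eq:split} and, in any
coordinate system,
\begin{align*}
K={}&\beta^2\Bigl\{3\eF+3T^{ijk}T_{ijk}
-6\langle\eA_i^j,\mA_j^i-\eA_j^i\rangle
-3\langle\eA_i^i,\mA_j^j-\eA_j^j\rangle+3p^2+6p\Bigr\}\\
&+\beta\Bigl\{3\eF-5T^{ijk}T_{ijk}-6T^i_{is}T_j^{js}
+6\langle\eA_i^j,\mA_j^i-\eA_j^i\rangle\\
&\qquad\quad+3\langle\eA_i^i,\mA_j^j-\eA_j^j\rangle-3p^2-6p\Bigr\}\\
&+12\langle\eA_j^i,\eA_i^j\rangle-2\langle\eA_j^i,\mA_i^j\rangle
-\langle\eA_i^i,\mA_j^j\rangle\\
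&+T_{ijk}T^{ijk}+9T^i_{is}T_j^{js}+8\eR-9\eF.
\end{align*}
Under \eqref{eq:growth}, and so always when $|\alpha|<1$, we have
$\varepsilon_n=O(n^{-5/2})$. In general,
$\ED=p/(2n)+K/(24n^2)+o(n^{-2})$ if and only if $\varepsilon_n=o(n^{-2})$.
\end{theo}

\begin{proof}
Equations \eqref{eq:split} and \eqref{eq:local} give \eqref{eq:main} with $K$
as in \eqref{eq:K}. By Lemma \ref{lem:geom} of Appendix 1,
$\kappa=\eF+\tau_1-2\eta_1-\eta_2+\nu$. Substituting,
\begin{equation}\label{eq:KF}
\begin{split}
K={}&\beta^2\{3\eF+3\tau_1-6\eta_1-3\eta_2+3\nu\}\\
&+\beta\{3\eF-5\tau_1-6\tau_2+6\eta_1+3\eta_2-3\nu\}\\
&+(18\gamma_1+6\eta_1-9\gamma_2-9\eta_2)+\tau_1+9\tau_2-9\eF.
\end{split}
\end{equation}
By the same lemma, the expression in parentheses equals
\[
12\gamma_1-2(\gamma_1+\eta_1)-(\gamma_2+\eta_2)+8\eR,
\]
and \eqref{eq:KF} becomes the stated formula term by term. Finally,
\eqref{eq:growth} implies $\Da[\vartheta:\theta]\le
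C_\delta|\vartheta-\theta|^5$ for $|\vartheta-\theta|>\delta$, so
$\varepsilon_n\le C_\delta E[|\Delta|^5]=O(n^{-5/2})$.
\end{proof}

The two special cases recorded in \cite{Sheena} follow at once.

\begin{coro}
Formulas \eqref{eq:K} and \eqref{eq:KF} hold with $\gamma_i=\eta_i=0$ for an
exponential family, and with $\eta_i=-\gamma_i$ for a mixture family
$(i=1,2)$.
\end{coro}
\begin{proof}
In the natural parameter of an exponential family $l_{ij}$ does not depend on
$x$, so $\eA=0$. In the weights of a mixture family
$\partial_i\partial_jf=0$, so $\mA=0$. Apply Lemma \ref{lem:geom}.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples check the coefficient \eqref{eq:K}. The third concerns
the tail term.

\medskip\noindent--\textit{Example 1}--

Take the multinomial model with probabilities $q_0,\dots,q_p$, and let
$M=\sum_xq_x^{-1}$. The scores are an orthonormal basis of the functions of
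mean zero, so $k(x,y)=l_i(x)l_i(y)$ equals $\delta_{xy}/q_x-1$. For
independent observations $X,Y$,
\begin{gather*}
\kappa=E[k(X,X)^2]=M-2p-1,\qquad \tau_1=E[k(X,Y)^3]=M-3p-1,\\
\tau_2=E[k(X,X)k(X,Y)k(Y,Y)]=M-(p+1)^2.
\end{gather*}
Hence
\[
K=(3M-6p-3)\beta^2+(-11M+18p+11)\beta+10M-12p-10,
\]
which is the value found in \cite{Sheena} by a direct calculation.

\medskip\noindent--\textit{Example 2}--

For $N_p(\vartheta,I)$ we have $\kappa=\nu$, and the other numbers in
\eqref{eq:scalars} vanish. So $K=3\nu\lambda$ with $\lambda=\beta(\beta-1)$.
Here the divergence is $(e^{\lambda|\vartheta-\theta|^2/2}-1)/\lambda$, read
as a limit when $\lambda=0$. For $n>\lambda$ the exact risk is
\[
\frac{(1-\lambda/n)^{-p/2}-1}{\lambda}
=\frac{p}{2n}+\frac{3\nu\lambda}{24n^2}+O(n^{-3}).
\]

\medskip\noindent--\textit{Example 3}--

Conditions C.1 and C.2 by themselves do not control $\varepsilon_n$, even if
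the risk is finite for every $n$. Consider probability vectors
$q=(q_1,q_2,q_3)$, and let $q^*=(\omega,1-\omega,0)$ with $\omega\in(0,1)$
irrational. Choose a smooth embedded closed curve $\mathcal C$ in the simplex
that meets the boundary only at $q^*$ and is given near $q^*$ by
\[
q_3=\exp\bigl(-\exp\{(q_1-\omega)^{-2}\}\bigr).
\]
The model $q(\vartheta)$ is $\mathcal C\setminus\{q^*\}$, parametrized by arc
length. Expectations are finite sums, so C.1 holds. The likelihood has a
maximum on $\mathcal C$. At $q^*$ it either vanishes or, as $\omega$ is
irrational, has a nonzero derivative along $\mathcal C$. So the m.l.e.\
always exists.

Let $\hat q$ be the empirical distribution. Pinsker's inequality and the
definition of $\hth$ give
\begin{equation}\label{eq:pinsker}
\|\hat q-q(\hth)\|_1^2\le2\,\mathrm{KL}(\hat q\,\|\,q(\hth))
\le2\,\mathrm{KL}(\hat q\,\|\,q)\qquad(q\in\mathcal C).
\end{equation}
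With $q=q(\theta)$ this yields $|\Delta|\le C\|\hat q-q(\theta)\|_1$, so all
moments of $\sqrt n\,\Delta$ are bounded. The coefficient $\rho$ is bounded,
by smoothness if $|\Delta|\le\delta$ and by solving \eqref{eq:lik0} for it
otherwise. Thus C.2 holds.

The counts $(\lfloor n\omega\rfloor,n-\lfloor n\omega\rfloor,0)$ occur with
probability at least $c_1^n$ for some $c_1>0$. For them, \eqref{eq:pinsker}
with $q=q^*$ shows $q(\hth)-q^*=O(n^{-1})$. Hence
$-\log q_3(\hth)\ge\exp(c_2n^2)$ for some $c_2>0$ and all large $n$. For
$\alpha=1$ the risk is then at least
$c_1^n\{q_3(\theta)\exp(c_2n^2)-\log3\}$, which tends to infinity.

\section{Appendix 1}

\subsection{Definitions from Information Geometry}

In any chart and at any point of $\mathcal P$, with derivatives and
expectations taken at that point, put
\[
g_{ij}=E[l_il_j],\qquad T_{ijk}=E[l_il_jl_k],\qquad
\Gamma_{ij,k}=E[l_{ij}l_k],\qquad\langle h,h'\rangle=E[hh'].
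\]
Indices are raised with the inverse $(g^{ij})$ of $(g_{ij})$. The
$\Gamma_{ij}^k=g^{km}\Gamma_{ij,m}$ are the coefficients of the
$e$-connection. Let $\Pi$ be the orthogonal projection onto the orthogonal
complement of $\mathrm{span}\{1,l_1,\dots,l_p\}$. The quantities in Theorem
\ref{thm} are
\begin{align*}
\eA_{ij}&=\Pi\,l_{ij},\qquad
\mA_{ij}=\Pi(\partial_i\partial_jf/f)=\Pi(l_{ij}+l_il_j),\\
\eR&=g^{ik}\bigl(\partial_i\Gamma_{jk}^j-\partial_j\Gamma_{ik}^j
+\Gamma_{im}^j\Gamma_{jk}^m-\Gamma_{jm}^j\Gamma_{ik}^m\bigr),\\
\eF&=g^{ks}\bigl(\partial_sT^i_{ik}-\Gamma_{sk}^mT^i_{im}\bigr).
\end{align*}
These agree with the definitions in \cite{Sheena}, where $\mA_{ij}$ is
represented by $f$ times the function above, with the same inner products.

Under a change of chart, $l_{ij}$ transforms as a tensor up to a linear
combination of the scores, which $\Pi$ removes. So $\eA$ and $\mA$ are
tensors, as are $g$ and $T$. Moreover $\eR$ is a full contraction of the
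curvature tensor of a connection, and $\eF$ is the trace of the covariant
derivative of a one-form. Every term of $K$ in Theorem \ref{thm} is therefore
a scalar, and may be evaluated in the chart of Lemma \ref{lem:chart}.

\subsection{Geometric Meaning of the Moments}

\begin{lemma}\label{lem:geom}
The numbers \eqref{eq:scalars} satisfy
\begin{align*}
\tau_1&=T_{ijk}T^{ijk}, & \gamma_1&=\langle\eA_i^j,\eA_j^i\rangle, &
\eta_1&=\langle\eA_i^j,\mA_j^i-\eA_j^i\rangle,\\
\tau_2&=T^i_{is}T_j^{js}, & \gamma_2&=\langle\eA_i^i,\eA_j^j\rangle, &
\eta_2&=\langle\eA_i^i,\mA_j^j-\eA_j^j\rangle,
\end{align*}
and
\[
\eR=(\gamma_1+\eta_1)-(\gamma_2+\eta_2),\qquad
\eF=\kappa+2\eta_1+\eta_2-\nu-\tau_1.
\]
\end{lemma}
\begin{proof}
At $u=0$, \eqref{eq:orth} gives $g_{ij}=\delta_{ij}$, $\Gamma_{ij,k}=0$ and
$\eA_{ij}=a_{ij}$. Since $\mA_{ij}-\eA_{ij}=\Pi(l_il_j)$ and
$\Pi a_{ij}=a_{ij}$, the first six identities follow.

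For the last two we use the rule
$\partial_mE_u[h]=E_u[\partial_mh+hl_m]$. At $u=0$,
\[
\partial_m\Gamma_{ij}^k=\partial_m\Gamma_{ij,k}
=E[l_{ijm}l_k]+E[l_{ij}(l_{km}+l_kl_m)]=E[a_{ij}(a_{km}+l_kl_m)],
\]
by \eqref{eq:orth} and because $l_{km}+l_kl_m$ and $a_{ij}$ have mean zero.
Hence
\[
\eR=\partial_i\Gamma_{ji}^j-\partial_j\Gamma_{ii}^j
=(\gamma_1+\eta_1)-(\gamma_2+\eta_2).
\]
Likewise $\partial_kg_{ij}=T_{ijk}$ at $u=0$, so $\partial_kg^{ij}=-T_{ijk}$
and
\begin{align*}
\eF=\partial_k(g^{ij}T_{ijk})
&=-\tau_1+E[2l_{ik}l_il_k+l_{kk}l_il_i]+E[l_il_il_kl_k]\\
&=-\tau_1+(2\eta_1+\eta_2-\nu)+\kappa.\qedhere
\end{align*}
\end{proof}

\section{Appendix 2: Proof of (\ref{eq:transfer})}

By the chain rule, each $u$-derivative of $\log f$ at $0$ of order at most
four is a fixed linear combination of its $\vartheta$-derivatives at $\theta$
of order at most four. The centered means are therefore $O_1$ by C.2. Also
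$|\hu|\le C|\Delta|=O_1$.

On the event $|\Delta|>\delta$ we have $\hu=0$, so
$|\nabla\Lambda(\hu)|=|z|\le|z|\,(|\Delta|/\delta)^3=O_4$.

On the event $|\Delta|\le\delta$, consider $G(u)=L_4(\vartheta(u))$. By
\eqref{eq:lik0} and the chain rule, $\nabla G(\hu)=O_4$. The function $G$ is
a linear combination of finitely many fixed smooth functions of $u$, with
coefficients that are $O_0$, and its quartic Taylor polynomial is $\Lambda$.
Taylor's theorem, applied to these fixed functions, gives
$|\nabla G(\hu)-\nabla\Lambda(\hu)|\le O_0\,|\hu|^4=O_4$. \qed

\end{document}
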